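# The Number of Intervals in Controlled Invariant Sets of Fast-Sampled Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many intervals (axis-aligned boxes) are needed to build a controlled invariant set (CIS) around a given compact set, when a locally Lipschitz control-affine system is sampled with period $h\to0$. Apart from two critical values of the robustness margin, this number is bounded, is of order exactly $1/h$, or is infinite, in every dimension. The bounded case is characterized by requiring Nagumo's inequality term by term. The same condition determines, outside the critical case, whether bisection algorithms can keep a fixed precision under Euler sampling. For mechanical systems that can be kept robustly in the region from a full-dimensional initial set, the optimal numbers are $\Theta(1/h)$ intervals and $\Theta(h^{1-n})$ bisection cells. For uncontrolled linear systems, the termwise condition holds with a positive margin near the origin exactly when Gauss–Seidel relaxation of every principal subsystem converges exponentially, uniformly over update orders.

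## I. Introduction

A controlled invariant set certifies that a system can be kept safe for all time. Such sets are often nonconvex, and a common way to store them is as finite unions of intervals. Li and Liu [1] compute such unions by bisection for switched systems. Brown, Khajenejad, Yong and Martínez [2] treat control-affine systems with a continuum of inputs, and Ye, Zhang and Xu [3] treat systems with neural network components.

These methods work in discrete time, but the model often comes from sampling a differential equation with a period $h$. One step then moves the state by $O(h)$. The guarantee in [1] therefore asks for a precision $\varepsilon=O(h)$, and viability algorithms likewise tie the grid to the time step [4]. The enclosures of [2] propagate the linear part of the map exactly and have error only $O(h\varepsilon)$. This suggests that one precision could serve all sampling periods. It could then also serve continuous time, which [2] lists as future work.

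The case of a single interval is well studied [5], and a single interval is known to fail for the double integrator [6, Example 1]. It has also been observed that refinement need not remove the spurious behavior of cellular models of flows [7], [8]. We are not aware of a characterization of the systems for which some *union* of intervals works, or of matching bounds on its size under fast sampling.

In this paper, we give both. Nagumo's condition requires the sum $\sum_i p_if_i(x,u)$ to be nonpositive at each outward normal $p$. If a suitable compact set satisfies it with a strict margin, then $O(1/h)$ intervals suffice. If a set satisfies it in *each term* with a strict margin, then one finite union works for all small $h$. Our main step is the converse: a CIS with $o(1/h)$ intervals can be rounded to a set that satisfies the termwise condition, with an arbitrarily small loss of margin. Intermediate growth rates are thus confined to the critical margin, where we show that they do occur. We then derive the consequences for bisection, including a correction to the precision guarantee of [2].

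### A. Notation

We write $\|\cdot\|$ for the $\infty$-norm, $\mathcal B_r$ for its closed ball of radius $r$, and $\|\cdot\|_2$ for the Euclidean norm. An *interval* is a compact axis-aligned box, possibly degenerate. For an interval $C$, the symbols $C_i$, $w(C)$, $\operatorname{mid}C$ and $\pi_C$ denote its $i$th side, its longest side length, its midpoint, and coordinatewise clipping onto it. The Minkowski sum is $\oplus$, the Pontryagin difference is $\ominus$, and $\operatorname{sgn}$ acts coordinatewise. Asymptotic notation refers to $h\to0$. Its constants may depend on all other data, including the dimension.

## II. Preliminaries

This section introduces the normals and grids used in the proofs. Throughout, $K\subset\mathbb R^n$ is compact.

**Definition 1.** A vector $p$ is a (proximal) *normal* to $K$ at $x\in K$ if, for some $\lambda\ge0$, we have $p^\top(y-x)\le\lambda\|y-x\|_2^2$ for all $y\in K$.

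We use three elementary facts (cf. [9, Ch. 1]).

- **(N1)** If $x$ is a Euclidean nearest point of $K$ to $a$, then $a-x$ is a normal at $x$. If $p$ is a normal at $x$, then $x$ is the unique nearest point to $x+tp$ for small $t>0$.
- **(N2)** If a function with Lipschitz gradient attains its maximum over $K$ at $x$, then its gradient there is a normal.
- **(N3)** If $p$ is a normal at $x$, and $x\in C\subseteq K$ with $C$ convex, then $p^\top(y-x)\le0$ for $y\in C$. If $C$ is an interval, then $p_i(y_i-x_i)\le0$ for each $i$.

**Definition 2.** For $0<\delta\le1/4$, a *$\delta$-grid* assigns to each coordinate a doubly infinite increasing sequence of values with gaps in $[\delta,3\delta]$. Its *blocks* are the closed intervals that these values cut out.

For example, picking one value from each segment $[2k\delta,(2k+1)\delta]$, $k\in\mathbb Z$, gives a $\delta$-grid.

**Definition 3.** Let the interval $C$ meet $K$. A vector $\sigma\in\{-1,0,1\}^n$ is *free* for $C$ if, whenever $\sigma_i\ne0$, the face of $C$ on which $\sigma_ix_i$ is maximal misses $K$.

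## III. Invariance Under Fast Sampling

We consider the system

$$\dot x=f(x,u)\triangleq g_0(x)+\sum_{j=1}^m g_j(x)u_j,\qquad x\in\mathbb R^n,\ u\in\mathcal U,\tag{1}$$

and a sampled model

$$x^+=F_h(x,u)\triangleq x+hf^h(x,u).\tag{2}$$

The input set $\mathcal U$ is an interval. The region of interest $\Omega$ is a finite union of intervals, and $\mathcal X_0\subseteq\Omega$ is a nonempty compact set of initial states.

**Assumption 1.** The functions $g_0,\dots,g_m$ are locally Lipschitz. The supremum $\omega(h)$ of $\|f^h-f\|$ on $(\Omega\oplus\mathcal B_1)\times\mathcal U$ tends to zero with $h$.

This covers Euler sampling, where $f^h=f$, and exact sampling with a zero-order hold. On the same domain, let $L$ be a Lipschitz constant of $f$ in $x$, and let $M>0$ bound $\|f\|$ and $\|f^h\|$ for small $h$.

**Definition 4.** For $r\ge0$, a set $\mathcal X$ is an *$hr$-robust CIS* if every $x\in\mathcal X$ has an input $u\in\mathcal U$ with $F_h(x,u)\in\mathcal X\ominus\mathcal B_{hr}$.

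The case $r=0$ is ordinary controlled invariance. We also give the region a margin. Let $\Omega_r=\Omega\ominus\mathcal B_r$ for $r\ge0$, and $\Omega_r=\Omega\oplus\mathcal B_{-r}$ for $r<0$. Then $\Omega_r\oplus\mathcal B_s\subseteq\Omega_{r-s}$ for $s\ge0$. A compact set $K$ is *$r$-admissible* if $\mathcal X_0\subseteq K\subseteq\Omega_r$.

**Problem 1.** Let $N(h,r)\in\mathbb N\cup\{\infty\}$ be the least number of intervals, possibly overlapping, whose union is an $r$-admissible $hr$-robust CIS. Determine its growth as $h\to0$.

The answer involves two conditions that do not mention intervals or sampling.

**Definition 5.** The set $K$ satisfies the *summed condition* $(\Sigma_r)$ if, for every $x\in K$ and normal $p$ at $x$, there is $u\in\mathcal U$ with

$$\sum_i\big(p_if_i(x,u)+r|p_i|\big)\le0 .$$

For $J\subseteq\{1,\dots,n\}$, it satisfies the *termwise condition* $(T^J_r)$ if, for every such $x$ and $p$, there is $u\in\mathcal U$ with

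$$p_if_i(x,u)+r|p_i|\le0\qquad\text{for all } i\in J.$$

We omit $J$ when it contains all indices.

The *critical margins* $r_\Sigma$, $r_T$ and $r_T^J$ are the suprema of those $r\ge-1$ for which an $r$-admissible set satisfies the respective condition, with $\sup\emptyset=-1$. Admissibility and both conditions weaken as $r$ decreases, and $r_T\le\min\{r_\Sigma,r_T^J\}$.

**Remark 1.** By the viability theorem [9, Ch. 4], a compact set is controlled invariant for the continuous-time system (1) if and only if it satisfies $(\Sigma_0)$. Thus $r_\Sigma>0$ expresses robust feasibility of the safety problem.

## IV. Size of Controlled Invariant Sets

We first relate the termwise condition to coarse grids, and then construct small invariant sets from the summed condition. Together these steps solve Problem 1 away from the critical margins.

### A. Rounding to a Coarse Grid

We say that a $\delta$-grid has *margin $\mu$ on $K$* if, for each block $C$ meeting $K$ and each free $\sigma$, there are $x\in C$ and $u\in\mathcal U$ with

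$$\sigma_if_i(x,u)\le-\mu\qquad\text{whenever }\sigma_i\ne0.\tag{3}$$

The first lemma shows that $(T_\mu)$ gives every grid this property.

**Lemma 1.** *Let $K$ satisfy $(T^J_\mu)$. Let $C$ be an interval meeting $K$, and let $\sigma$ be free for $C$ and supported in $J$. Then (3) holds for some $x\in K\cap C$ and $u\in\mathcal U$.*

*Proof.* Let $x^\lambda$ maximize $\sigma^\top x-\lambda\|x-\pi_C(x)\|_2^2$ over $K$. Since $K$ meets $C$, along a sequence $\lambda\to\infty$ we have $x^\lambda\to x\in K\cap C$. By (N2),

$$p^\lambda=\sigma-2\lambda\big(x^\lambda-\pi_C(x^\lambda)\big)$$

is a normal at $x^\lambda$.

Suppose $\sigma_i\ne0$. The point $x$ is not on the corresponding face of $C$, so $\sigma_i(x^\lambda-\pi_C(x^\lambda))_i\le0$ for large $\lambda$. Hence $\sigma_ip_i^\lambda\ge1$. The termwise condition gives inputs $u^\lambda$ that satisfy (3) at $x^\lambda$. A convergent subsequence of these inputs completes the proof. ∎

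The next lemma is the central one. It obtains the same property from invariance at a single sampling period.

**Lemma 2.** *Let $\mathcal X\subseteq\Omega$ be a finite union of intervals and an $hr$-robust CIS. Suppose that, in each coordinate, the values of a $\delta$-grid are farther than $h(M+r)$ from all endpoints of these intervals. Then the grid has margin $\mu=r-2L\delta-\omega(h)$ on $\mathcal X$.*

*Proof.* Fix a block $C$, a point $z^0\in\mathcal X\cap C$ and a free $\sigma$. We run the system with a constant disturbance and clip it back into $C$. Given $z^k\in\mathcal X\cap C$, choose $u^k$ as in Definition 4 and set

$$y^k=F_h(z^k,u^k)+hr\sigma\in\mathcal X,\qquad z^{k+1}=\pi_C(y^k).$$

Clipping moves a coordinate by at most $h(M+r)$, and moves it to a grid value. It therefore crosses no endpoint of the intervals forming $\mathcal X$. So $z^{k+1}$ lies in every such interval that contains $y^k$, and $z^{k+1}\in\mathcal X\cap C$.

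Suppose $\sigma_i\neq0$. Since $\sigma$ is free, $z^{k+1}$ is not on the corresponding face of $C$. No clipping took place at that face, so $\sigma_i(z^{k+1}_i-y^k_i)\ge0$. With $c=\operatorname{mid}C$ we have $\|z^k-c\|\le2\delta$, and thus

$$\sigma_i(z_i^{k+1}-z_i^k)\ge h\big(\sigma_if_i(c,u^k)+\mu\big).$$

Sum over $0\le k<\ell$, and let $\bar u^\ell\in\mathcal U$ be the mean of these inputs. Since $f$ is affine in $u$,

$$\sigma_if_i(c,\bar u^\ell)+\mu\le\frac{3\delta}{\ell h}\qquad\text{whenever }\sigma_i\ne0.$$

Any limit point of $\bar u^\ell$ satisfies (3) at $c$. ∎

To turn a grid margin into an invariant set, we enlarge the blocks so that they overlap.

**Lemma 3.** *Let a $\delta$-grid have margin $\mu$ on $K\subseteq\Omega$, and put $\mu'=\mu-4L\delta$. Let $E=\prod_i[-\delta_i,\delta_i]$, where $\delta/2\le\delta_i\le\delta$. Let $Y$ be the union of $C\oplus E$ over the blocks $C$ meeting $K$, so that $K\subseteq Y\subseteq K\oplus\mathcal B_{4\delta}$.*

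1. *Each $y\in Y$ lies in some such $C\oplus E$ for which, with $\sigma=\operatorname{sgn}(y-\pi_C(y))$, an input $u$ satisfies $\sigma_if_i(y,u)\le-\mu'$ whenever $\sigma_i\ne0$.*
2. *$Y$ satisfies $(T_{\mu'})$.*
3. *If $0\le r<\mu'$, then $Y$ is an $hr$-robust CIS for all small $h$.*

*Proof.* Among the blocks meeting $K$ with $y\in C\oplus E$, choose one for which $\sigma$ has the fewest nonzero entries. Suppose $\sigma_i\ne0$ and the corresponding face meets $K$. Then the neighboring block across that face meets $K$. Its $i$th side contains $y_i$, because $\delta_i\le\delta$, and its other sides are unchanged. This contradicts the choice of $C$. Hence $\sigma$ is free. Every point of $C$ is within $4\delta$ of $y$, so (3) gives 1).

Let $p$ be a normal to $Y$ at $y$. By (N3) applied to $C\oplus E$, if $p_i\ne0$ then $y_i$ is the endpoint of $(C\oplus E)_i$ in the direction of $p_i$. Thus $\sigma_i=\operatorname{sgn}p_i$, which gives 2).

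For 3), take $h(M+r)\le\delta/2$ and $\omega(h)\le\mu'-r$. Consider a move from $y$ to any point of $\{F_h(y,u)\}\oplus\mathcal B_{hr}$. Each coordinate changes by at most $\delta/2$. A coordinate with $\sigma_i=0$ starts in $C_i$, and a coordinate with $\sigma_i\ne0$ does not move in the direction $\sigma_i$. The new point therefore lies in $C\oplus E$. ∎

### B. Tubes of Intervals

Without the termwise condition, we cover short pieces of trajectories by intervals. The construction combines proximal aiming [9, Ch. 4] with the unfolding of a multi-step return into an invariant set [10].

**Lemma 4.** *Let $0\le r<r_\Sigma$. Then $N(h,r)=O(1/h)$. Moreover, some finite union $P$ of convex polytopes is an $r$-admissible $hr$-robust CIS for all small $h$.*

*Proof.* Choose $\gamma>0$ and an $(r+\gamma)$-admissible $K$ satisfying $(\Sigma_{r+\gamma})$. Fix $s>0$ with $2s\le\gamma$ and $4Ls\le\gamma$. Let $W$ be the set of points at Euclidean distance at most $s$ from $K$.

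We claim that each $y\in W$ has an input $u$ such that, with $v=f(y,u)$,

$$\{y+\tau v\}\oplus\mathcal B_{\tau(r+\gamma/2)}\subset\operatorname{int}W\qquad\text{for all small }\tau>0.$$

This is clear if the distance from $y$ to $K$ is less than $s$. Otherwise, let $x\in K$ be nearest to $y$, and take $u$ from $(\Sigma_{r+\gamma})$ for the normal $p=y-x$. For $\|d\|\le r+\gamma/2$,

$$p^\top(v+d)\le(Ls-\gamma/2)\sum_i|p_i|\le-\gamma s/4 .$$

Hence $\|p+\tau(v+d)\|_2<s$ for small $\tau$, uniformly in $d$. This proves the claim.

Choose $\tau>0$ and then $\eta>0$ so small that the intervals

$$Z(t)=\{y+tv\}\oplus\mathcal B_{\eta+t(r+\gamma/2)}$$

lie in $\{y\}\oplus\mathcal B_s$ for $0\le t\le\tau+\eta$, and lie in $W$ for $\tau\le t\le\tau+\eta$. Let $h\le\eta$ and $\omega(h)\le\gamma/4$. Then $\|f^h(\cdot,u)-v\|\le\gamma/2$ on these intervals, so

$$F_h(Z(t),u)\oplus\mathcal B_{hr}\subseteq Z(t+h),\qquad 0\le t\le\tau.\tag{4}$$

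By compactness, finitely many initial intervals $Z(0)$, chosen independently of $h$, cover $W$. For each of them, take $Z(kh)$ with $0\le k\le\lceil\tau/h\rceil$. The last interval of each tube lies in $W$, and so is covered by initial intervals. By (4), the union of these $O(1/h)$ intervals is an $hr$-robust CIS. It contains $K$ and lies in $K\oplus\mathcal B_{2s}\subseteq\Omega_r$.

The same argument applies if we take all $t\in[0,\tau+\eta]$. Each tube is then the convex hull of its first and last intervals, which gives $P$. ∎

### C. The Least Number of Intervals

We can now state the main result.

**Theorem 1.** *Under Assumption 1, let $r\ge0$.*

1. *If $r<r_T$, one finite union of intervals is an $r$-admissible $hr$-robust CIS for all small $h$.*
2. *If $r>r_T$, then for all small $h$,*
$$N(h,r)\ge\frac{\min\{1,r-r_T\}}{24(L+1)(M+r)\,h}.$$
3. *If $r<r_\Sigma$, then $N(h,r)=O(1/h)$.*
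4. *If $r>r_\Sigma$, then $N(h,r)=\infty$ for all small $h$.*

*In particular, $N(h,r)=\Theta(1/h)$ whenever $r_T<r<r_\Sigma$.*

*Proof.* For 1), choose $\mu>r$ and a $\mu$-admissible $K$ satisfying $(T_\mu)$. Take any $\delta$-grid with $4(L+1)\delta<\mu-r$, and apply Lemmas 1 and 3.

For 2), put $\delta=\min\{1,r-r_T\}/(6(L+1))$, and let $\omega(h)\le4\delta$. Let $\mathcal X$ be an $r$-admissible $hr$-robust CIS made of $N$ intervals. We claim that no $\delta$-grid satisfies the hypothesis of Lemma 2. If one did, Lemmas 2 and 3 would give an $r'$-admissible set satisfying $(T_{r'})$, with

$$r'=r-(6L+4)\delta>r_T,$$

which is impossible.

In each coordinate, the at most $2N$ endpoints forbid grid values in a set of total length at most $4Nh(M+r)$. If this length were less than $\delta$, we could pick a permitted value in every $[2k\delta,(2k+1)\delta]$. Hence $4Nh(M+r)\ge\delta$.

Statement 3) is Lemma 4.

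For 4), suppose that $r$-admissible $hr$-robust CISs $\mathcal X_h$ exist along a sequence $h\to0$. A subsequence converges in the Hausdorff metric to an $r$-admissible $K$. Let $p$ be a normal to $K$ at $x$, and let $a=x+tp$ be as in (N1). Nearest points $x^h\in\mathcal X_h$ to $a$ converge to $x$. For some $u^h$, the point

$$x^h+h\big(f^h(x^h,u^h)+r\operatorname{sgn}p\big)$$

lies in $\mathcal X_h$, so it is no closer to $a$ than $x^h$ is. Expand the squared distances, divide by $h$, and pass to a subsequence with $u^h\to u$. This gives $p^\top(f(x,u)+r\operatorname{sgn}p)\le0$. Thus $K$ satisfies $(\Sigma_r)$, and $r\le r_\Sigma$. ∎

**Corollary 1 (Continuous Time).** *If $r_T>0$, some $0$-admissible finite union of intervals is controlled invariant for (1). If $r_T<0$, none is.*

*Proof.* If $r_T>0$, the union constructed for $r=0$ satisfies $(T_0)$ by Lemma 3, and Remark 1 applies.

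Conversely, let a finite union of intervals be controlled invariant, and let $x(t)$ be a trajectory in it from $x$. Along a sequence $t\to0$, the points $x(t)$ lie in one of the intervals, which then contains $x$. Since $f(x,\mathcal U)$ is compact and convex, we may also assume that $(x(t)-x)/t\to f(x,u)$ for some $u$. By (N3), $p_if_i(x,u)\le0$ for every normal $p$ at $x$ and every $i$. So the union satisfies $(T_0)$. ∎

### D. The Cost of Bisection

Let $n\ge2$, and let $\Omega$ be one interval with nonempty interior. A *cell* is obtained from $\Omega$ by repeatedly halving a longest side, with ties broken by index. Two cells are nested or have disjoint interiors. The *$\varepsilon$-cells* are the cells at the first depth where the width is at most $\varepsilon$. They form a uniform grid, whose side lengths lie in $(\varepsilon/2,\varepsilon]$ for small $\varepsilon$. We extend this grid periodically when needed.

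Algorithms 2 and 3 of [2] maintain a list of cells. A cell $Q$ *passes* if an enclosure $\overline P_u(Q)$ of its image lies in the union of the list, for some input $u$. A cell that does not pass is dropped if $w(Q)\le\varepsilon$, or if an enclosure of its images under all inputs misses the union. Otherwise it is bisected. We assume that these tests are decided exactly. The output is a CIS that is a union of $\varepsilon$-cells.

Under Euler sampling, with the identity as linear part and Lipschitz inclusion functions, the enclosures of [2] satisfy

$$F_h(Q,u)\subseteq\overline P_u(Q)\subseteq Q\oplus\{hf(\operatorname{mid}Q,u)\}\oplus\mathcal B_{h\Lambda w(Q)},\tag{5}$$

where $\Lambda$ does not depend on $h$.

**Theorem 2.** *Consider these algorithms with Euler sampling and enclosures satisfying (5).*

1. *If $r_T>0$, there are $\varepsilon_0,h_0>0$ such that the output contains $\mathcal X_0$ whenever $\varepsilon\le\varepsilon_0$ and $h\le h_0$.*
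2. *If $r_T<0<r_\Sigma$, there is $c>0$ such that, for small $h$, the output contains $\mathcal X_0$ when $\varepsilon\le ch$ and fails to contain it when $\varepsilon\ge4Mh$.*

*Proof.* If every member of a family of $\varepsilon$-cells passes against the union of that family, then by induction no cell containing a member is ever dropped. It suffices to exhibit such families for the two positive claims.

For 1), take a $\mu$-admissible $K$ satisfying $(T_\mu)$, with $0<\mu\le1$, and let $\delta=\mu/(8(L+1))$. Let $\varepsilon\le\delta/2$ and $\Lambda\varepsilon\le\mu/2$. In Lemma 3, choose the grid values from the $\varepsilon$-grid, and choose each $\delta_i$ to be a multiple of its $i$th side length. Then $Y\subseteq\Omega$ is a union of $\varepsilon$-cells.

Apply part 1) of Lemma 3 at the midpoint of such a cell $Q$. By alignment, $Q\subseteq C\oplus E$. The side $Q_i$ lies in $C_i$ if $\sigma_i=0$, and lies beyond $C_i$ in the direction $\sigma_i$ otherwise. Since $\mu'\ge\mu/2\ge\Lambda\varepsilon$, no displacement in (5) points in the direction $\sigma_i$. If $h(M+1)\le\delta/2$, every displacement has size at most $\delta/2$. Thus $\overline P_u(Q)\subseteq C\oplus E$.

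The positive part of 2) follows the argument of [1]. Take $P$ from Lemma 4 with $0<r<r_\Sigma$. Let $\varepsilon\le hr/2$ and $2h\Lambda\le1$. For each $\varepsilon$-cell $Q$ meeting $P$, some $\overline P_u(Q)$ meets $P\ominus\mathcal B_{hr}$. By (5), this enclosure has diameter at most $hr$, so it lies in $P$.

Finally, if $\varepsilon\ge4Mh$, the output is a union of $(4Mh)$-cells. For small $h$, the midpoints of their sides are farther than $Mh$ from all endpoints, and are spaced at most $4Mh$ apart. For any fixed $\delta$ and small $h$, they therefore contain a $\delta$-grid as in Lemma 2, with $r=0$. By the claim in the proof of part 2) of Theorem 1, the output cannot be $0$-admissible. ∎

Next, let $N_b(h,r)$ be defined as $N(h,r)$, but with the intervals restricted to cells. Call $J$ *unactuated* if $f_i$ is independent of $u$ for each $i\in J$.

**Theorem 3.** *Under Assumption 1, let $0\le r<r_\Sigma$. Then $N_b(h,r)=O(h^{1-n})$, and $N_b(h,r)=O(1)$ if $r<r_T$. If $\mathcal X_0$ is the closure of its interior and $r>r_T^J$ for an unactuated $J$, then $N_b(h,r)=\Theta(h^{1-n})$.*

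For a system without inputs, $J$ may contain all indices. With such an $\mathcal X_0$, the two thresholds then coincide.

*Proof.* For $r<r_T$, align the construction in Theorem 1 with a fixed fine grid of cells, as in the previous proof.

For the general upper bound, take $P$ from Lemma 4 for some $r'\in(r,r_\Sigma)$, and let $\varepsilon=(r'-r)h/2$. For small $h$, points of $\Omega$ within $\varepsilon$ of each other have images within $\varepsilon+h(L\varepsilon+2\omega(h))\le(r'-r)h$. So the $\varepsilon$-cells meeting $P$ form an $r$-admissible $hr$-robust CIS. To describe their union, only cells meeting $\partial P$ need to be bisected. There are $O(t^{1-n})$ such cells of width about $t$. Summing over dyadic $t\ge\varepsilon$ gives $O(h^{1-n})$.

For the lower bound, suppose that along a sequence $h\to0$ there are $r$-admissible $hr$-robust CISs $\mathcal X_h$, given by lists of $n_h=o(h^{1-n})$ cells. Put $\varepsilon=4h(M+r)$. Call an $\varepsilon$-cell *full* if it lies in a listed cell, and *mixed* if it is not full but contains one. There are at most $n_h$ mixed cells. Any $\varepsilon$-cell whose interior meets $\mathcal X_h$ is full or mixed.

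Let $\nu_h$ be Lebesgue measure restricted to the full cells. Pass to a weak limit $\nu$, and let $K\subseteq\Omega_r$ be its support. The mixed cells have vanishing total volume, so $\nu$ dominates Lebesgue measure on $\mathcal X_0$. Hence $K$ is $r$-admissible. We show that it satisfies $(T_r^J)$, which contradicts $r>r_T^J$.

Let $x\in K$, $i\in J$ and $e=\pm e_i$, and suppose that $e^\top f(x,u)+r>0$. This quantity does not depend on $u$. For some $s>0$ and all small $h$, we then have $e^\top f^h+r>0$ on $(\{x\}\oplus\mathcal B_{3s})\times\mathcal U$.

Take a full cell in this neighborhood, and let $z$ be the center of its face in the direction $e$. For some $u$, the point $F_h(z,u)+hre$ lies in $\mathcal X_h$. It is interior to the next cell in that direction, because all side lengths exceed $2h(M+r)$. So the next cell is full or mixed.

The columns of cells parallel to $e$ that contain a mixed cell have total volume $O(n_hh^{n-1})=o(1)$. In every other column, a full cell meeting $\{x\}\oplus\mathcal B_s$ is followed by full cells for a distance $s$. Thus, for $0<t\le s$ and continuous $\psi\ge0$ supported in $\{x\}\oplus\mathcal B_s$,

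$$\int\psi(z-te)\,d\nu(z)\ge\int\psi(z)\,d\nu(z).$$

It follows that $x+te\in K$ for these $t$, so every normal at $x$ has $p^\top e\le0$. Equivalently, $p^\top e>0$ forces $e^\top f(x,u)+r\le0$. This is $(T_r^J)$. ∎

## V. Examples and Comparisons

In this section, we identify the regime of two classes of systems and examine the critical margin. Statements about bisection use the setting of Section IV-D.

### A. Mechanical Systems

**Corollary 2.** *Suppose that (1) contains the equation $\dot x_1=x_2$, and that $\mathcal X_0$ contains a point with $x_2\ne0$. Then $r_T\le r_T^{\{1\}}<0$. If also $r_\Sigma>0$ and $\mathcal X_0$ is the closure of its interior, then*

$$N(h,0)=\Theta(1/h),\qquad N_b(h,0)=\Theta(h^{1-n}).$$

*Proof.* Let $x$ be that point, and let an $r$-admissible $K$ satisfy $(T_r^{\{1\}})$. Apply Lemma 1 to a segment from $x$, in the direction $\sigma=\operatorname{sgn}(x_2)e_1$, that ends outside $K$. This gives $r\le-|x_2|$. The rest follows from Theorems 1 and 3. ∎

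Together with Corollary 1, this extends the obstruction in [6] from one interval to all finite unions.

Consider the inverted pendulum of [1], [2], with $\mathcal X_0$ a small square about the origin. Its linearization is controllable. A small sublevel set of a quadratic Lyapunov function therefore satisfies $(\Sigma_r)$ for some $r>0$. Hence $r_T<0<r_\Sigma$, and Theorem 2 shows that the precision must shrink in proportion to $h$.

**Remark 2.** Theorem 1 of [2] states that the output contains the maximal $\rho\varepsilon$-robust CIS, where $\rho$ measures only the widths of the remainder terms. Under Euler sampling, one can take $\rho=O(h)$. The statement would then allow a fixed $\varepsilon$ for the pendulum, so it cannot hold with that constant. The constant must also account for the width of the linear image, as it does in [1]. The invariance of the output is unaffected. The experiment in [2] is consistent with our bound, since there $\varepsilon=10^{-3}$ and $4Mh>0.4$.

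### B. Linear Systems

For a matrix $A$ with negative diagonal, the Gauss–Seidel update of coordinate $i$ for the equation $Ax=0$ is

$$R_ix=x-\frac{(Ax)_i}{a_{ii}}\,e_i .$$

A *round* is a string of consecutive updates that uses every index at least once.

**Definition 6.** The matrix $A$ is *relaxation stable* if its diagonal is negative and there are $c\ge1$ and $q\in(0,1)$ with the following property. For each principal submatrix and each $k\ge0$, every product of its updates that contains $k$ non-overlapping rounds has norm at most $cq^k$.

The next proposition is proved in the Appendix. The link between convergence and bounded response to perturbations comes from Kozyakin's work on desynchronized systems [11]. Part 2) is a form of a classical fact about products of orthogonal projections (cf. [12]).

**Proposition 1.**

1. *A matrix with negative diagonal is relaxation stable if and only if the orbit of $0$ under the maps $x\mapsto R_ix+\theta e_i$, $|\theta|\le1$, is bounded. In that case, the closed convex hull $G$ of the orbit is a compact neighborhood of $0$ that these maps send into itself.*
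2. *Every symmetric negative definite matrix is relaxation stable.*

**Theorem 4.** *Let $f(x,u)=Ax+Bu$, with $0\in\operatorname{int}\Omega$ and $0\in\operatorname{int}\mathcal U$. Suppose that the range of $B$ is $\{x:x_J=0\}$ for a nonempty $J$, which includes the case $B=0$. If $A_{JJ}$ is relaxation stable, then $r_T>0$ for every $\mathcal X_0$ in a sufficiently small neighborhood of $0$. Otherwise, $r_T\le r^J_T\le0$ for every $\mathcal X_0$ containing $0$.*

*Proof.* Suppose that $K\ni0$ satisfies $(T_r^J)$ with $r>0$. Let $x\in K$, $i\in J$ and $e=\pm e_i$. Lemma 1, applied to a segment, shows that $x+te\in K$ whenever $e^\top Az>-r$ for all $z\in[x,x+te)$.

If $a_{ii}\ge0$, this puts an entire ray from $0$ in $K$, so $a_{ii}<0$. Along a move in the direction $e$, the quantity $e^\top Az$ then decreases strictly. At the point $R_ix+\theta e_i$ it equals $\pm a_{ii}\theta$. Hence $R_ix+\theta e_i\in K$ whenever $|a_{ii}\theta|\le r$. So $K$ contains a positive multiple of the orbit for $A_{JJ}$, padded with zeros. By Proposition 1, $A_{JJ}$ is relaxation stable.

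Conversely, let $G\subset\mathbb R^J$ be given by Proposition 1, and put $\alpha=\min_{i\in J}|a_{ii}|$. Let $p$ be a normal to $G$ at $x$. Applying (N3) to $y=R_ix+\operatorname{sgn}(p_i)e_i$ gives

$$p_i(A_{JJ}x)_i+\alpha|p_i|\le0,\qquad i\in J.$$

Take $K=\lambda(G\times[-\eta,\eta]^{J^c})$ with $0<\eta\|A\|\le\alpha/2$. The termwise inequalities for $i\in J$ hold with margin $\lambda\alpha/2$, for any input. For small $\lambda$, an input can make $f_i=-\lambda\alpha\operatorname{sgn}p_i$ for all $i\notin J$, and $K\subseteq\Omega_{\lambda\alpha/2}$. Since $K$ is a neighborhood of $0$, the claim follows. ∎

In particular, every stable symmetric system has an invariant finite union of intervals that is a neighborhood of the origin. This goes beyond box invariance [5]. Take $n=3$, $a_{ii}=-1$, and $a_{ij}=-3/4$ for $i\ne j$, which gives a negative definite matrix. The side lengths of an invariant interval would satisfy $w_i\ge\frac34\sum_{j\ne i}w_j$ for each $i$. Summing shows that they all vanish.

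For $n=2$, the updates are idempotent, and $R_2R_1$ has eigenvalues $0$ and $a_{12}a_{21}/(a_{11}a_{22})$. The focus $\dot x_1=-x_1-bx_2$, $\dot x_2=bx_1-x_2$ is thus relaxation stable exactly when $|b|<1$. For $\mathcal X_0=\{0\}$ and small $r>0$, the number $N(h,r)$ is bounded if $|b|<1$ and is $\Theta(1/h)$ if $|b|\ge1$.

### C. The Critical Margin

Every exponent between $0$ and $1$ occurs at $r=r_T$, so Theorem 1 must exclude this value.

**Proposition 2.** *For real $k>1$, consider Euler sampling of*

$$\dot x_1=\phi(x)\triangleq|x_1-x_2|-|x_2|^k,\qquad\dot x_2=u\in[-1,1],$$

*with $\Omega=[-2,2]^2$ and $\mathcal X_0=\{-1\}\times[0,1]$. Then $N(h,0)=\Theta(h^{1/k-1})$ and $r_T=0$.*

*Proof.* Take a $0$-admissible CIS made of $N$ intervals. Their $x_2$-endpoints cut $[0,h^{1/k}]$ into at most $2N+1$ open gaps. Over a gap $(a,b)$, the horizontal section of the CIS is constant and nonempty. Let $\xi$ be its maximum. For $a+h<x_2<b-h$, every successor of $(\xi,x_2)$ stays over the gap. Invariance then forces $\phi(\xi,x_2)\le0$, so $|\xi-x_2|\le h$. Hence $b-a\le4h$, which gives the lower bound.

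For the upper bound, let $t_0=0$ and $t_{j+1}=t_j+\max\{h,t_j^k\}$. Take the intervals $[-1,t_j]\times[t_j,1]$ with $t_j\le1$. There are $O(h^{1/k-1})$ values $t_j$ below $h^{1/k}$, and at most $t^{1-k}+1$ in each $[t,2t]$. Summing over dyadic $t$ between $h^{1/k}$ and $1$ gives $O(h^{1/k-1})$ intervals in all.

A point of their union with $t_j\le x_2<t_{j+1}$ has $-1\le x_1\le t_j$. For small $h$, the map $x_1\mapsto x_1+h\phi(x)$ is increasing. Also $\phi(-1,x_2)>0$. Thus

$$-1\le x_1^+\le t_j+h\phi(t_j,x_2).$$

If $t_j^k\ge h$, then $\phi(t_j,x_2)\le0$, and $u=0$ keeps the point in interval $j$. Otherwise $\phi(t_j,x_2)\le h$, and $u=1$ sends it into interval $j+1$. So the union is a CIS. Parts 1) and 2) of Theorem 1 now force $r_T=0$. ∎

## VI. Conclusion

We showed that, away from two critical margins, a CIS of a fast-sampled control-affine system needs either boundedly many intervals or order $1/h$ of them, whenever one exists. A termwise Nagumo condition separates the two cases and governs the precision that bisection needs. For robustly feasible mechanical systems with full-dimensional initial sets, restricting the intervals to bisection cells costs a further factor of order $h^{2-n}$. These results concern the exponent of $h$, and the constants may grow quickly with the dimension. We leave open how to compute $r_T$ efficiently, and how $N_b$ grows when the termwise condition fails only after actuated coordinates are included.

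## Appendix

### A. Proof of Proposition 1

Suppose that the orbit is bounded. Updates with indices in a set $S$ keep the orbit in the coordinate subspace $\mathbb R^S$, where they act as the updates of $A_{SS}$. Every principal submatrix thus has a bounded orbit, and it suffices to bound the products for $A$ itself.

The set $G$ is compact, convex and symmetric, and the perturbed maps send it into itself. Let $\beta=1/(1+\max_i\|R_i\|)$, and let $\|d\|\le\beta$. Run a round from a point of $G$, with and without perturbations, and let $\Delta$ be the current difference between the two runs. When updating index $i$, choose $\theta=d_i-(R_i\Delta)_i$. Then $\Delta$ agrees with $d$ on the indices already updated and vanishes on the others. In particular, $|\theta|\le1$ throughout.

Hence the matrix $R$ of any round satisfies $RG\oplus\mathcal B_\beta\subseteq G$. So $G$ is the unit ball of a norm in which each $R_i$ is nonexpansive. If $G\subseteq\mathcal B_b$ with $b>\beta$, every round has norm at most $1-\beta/b$ in this norm. This gives relaxation stability.

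Conversely, assume relaxation stability. We bound the orbit of $A_{SS}$ by induction on $|S|$, starting from the empty set. Let $b$ bound the orbits for all proper subsets of $S$. Split a sequence of perturbed updates greedily into shortest rounds and an incomplete remainder. Each piece acts as an affine map, whose constant term is its value at $0$. A shortest round without its last update omits an index, so its constant term has norm at most $cb+1$. The constant term of the remainder has norm at most $b$. The final state therefore has norm at most $b+c(cb+1)/(1-q)$. This proves 1).

For 2), use the inner product $-x^\top Ay$, in which $R_i$ is the orthogonal projection onto $e_i^\perp$. Principal submatrices are again negative definite. It thus suffices to show, by induction on $n$, that the norms of rounds are bounded by a constant less than one. For $n=1$, we have $R_1=0$.

If the claim fails for $n$, there are unit vectors $x^\ell\to x$ and shortest rounds, all ending in the same index $j$, under which the images of $x^\ell$ have norms tending to one. The updates before the last form a round for $S=\{1,\dots,n\}\setminus\{j\}$. They fix $(\mathbb R^S)^\perp$ and, by induction, contract $\mathbb R^S$ uniformly. Hence $x\perp\mathbb R^S$, and the states before the last update converge to $x$. It follows that $R_jx$ has norm one, so $x\perp e_j$. Thus $x=0$, a contradiction. ∎
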